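# Shuffling Once Is Enough: Near-Optimal Methods with Local Steps and Partial Participation for Smooth Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data are often shuffled once, split among clients, and then read in repeated passes. Optimal finite-sum methods, however, are analyzed with independent sampling. We show that a single shuffle nearly suffices. Consider $n$ convex $L$-smooth losses on $\mathbb R^d$ whose average is $\mu$-strongly convex, and let $\kappa=L/\mu$. We give a method that converges in $\tilde O(1+\sqrt{\kappa/n})$ passes over one fixed random order, for every $\kappa$. Here $\tilde O$ hides logarithmic factors, including powers of $\log d$. Each visit to a sample costs a subpolynomial number of gradient evaluations.

If the shuffled data lie on $M$ clients with $N$ samples each, and cohorts of $C$ clients take turns, the method needs

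$$\tilde O\Big(\frac MC+\sqrt{\frac\kappa N}+\frac1C\sqrt{\frac{M\kappa}N}\Big)$$

communication rounds. For every $C$, this is optimal up to logarithms among zero-respecting methods that follow this participation pattern. For such methods, some dependence on $\log d$ is necessary after a single shuffle. On one machine, it disappears if the data are reshuffled in every pass. We also obtain a rate for weakly convex losses.

## 1 Introduction

Local steps, sampling without replacement, and partial participation are standard in Federated Learning (McMahan et al., 2017). Malinovsky et al. (2023a) combined them in one scheme: cohorts of clients take turns, each client makes a pass over its data, and the server takes a global step after all clients have participated. Demidovich et al. (2025) extended this scheme to generalized-smooth objectives.

The guarantees of Demidovich et al. use local stepsizes so small that a whole pass acts like one gradient step. On smooth strongly convex problems they give $\tilde O(\kappa)$ passes. Accelerated gradient descent needs $\tilde O(\sqrt\kappa)$ passes and uses neither local steps nor shuffling. With independent sampling, the equivalent of $\tilde O(1+\sqrt{\kappa/n})$ passes is sufficient (Lin et al., 2015; Allen-Zhu, 2017) and necessary (Woodworth & Srebro, 2016).

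Independent sampling is unavailable when data are read sequentially or stay on their clients. The only randomness may then be the initial shuffle, and the iterates depend on that shuffle as soon as local steps begin. Shamir (2016) overcame this dependence for least squares with $\kappa\lesssim n$. For general losses, he noted that his analysis reaches only $\kappa\lesssim\sqrt n$, where independent samples rarely repeat anyway.

We therefore ask: *can one shuffle give the optimal rate for general convex losses and every condition number?* We prove that it can, up to logarithmic factors in the number of passes and a subpolynomial factor in computation.

### 1.1 Our contributions

- **Near-optimal rate after one shuffle.** For smooth convex losses with a strongly convex average, $\tilde O(1+\sqrt{\kappa/n})$ passes over a fixed random order suffice (Theorem 2). To our knowledge, this is the first such guarantee for general convex losses.

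- **Round complexity for every cohort size.** On randomly split data, we obtain the round bound in the abstract and match it, up to logarithms, for zero-respecting methods (Theorems 2 and 5). When $\kappa\ge n$, about $\sqrt M$ clients per round already achieve the bound for full participation.

- **Proximal steps from one shuffle.** We compute many accurate proximal steps without reshuffling (Theorem 1). The new ingredient is a recursive cross-fitting scheme that passes the $\sqrt n$ barrier. It also gives a non-convex rate when the losses have little negative curvature (Theorem 3).

- **Comparison with Random Reshuffling.** On one machine with a new permutation in every pass, the same rate holds without dependence on $d$ and with two gradients per visit (Theorem 4). After a single shuffle, zero-respecting methods cannot have such a dimension-free guarantee (Theorem 5).

### 1.2 Preliminaries

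We consider

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\}.$$

There are $n=MN$ storage *slots*, with $N$ on each of $M$ clients. Slot $p$ holds $f_{\pi(p)}$, where $\pi$ is a permutation. The clients form $R=M/C$ fixed cohorts of size $C$.

An *epoch* consists of $R$ communication rounds, one for each cohort. In a round, the clients of the cohort receive a message from the server, work in parallel, and reply. Each client visits each of its slots once. During a visit, it may evaluate the gradient of that slot's loss at several points. Losses are never copied or moved.

The case $M=C=1$ with a fixed visiting order is the usual Shuffle Once setting. Our rates depend on

$$\bar n=\min\{n,\,NR^2\}.$$

In particular, $\bar n=n$ whenever $C\le\sqrt M$.

### 1.3 Related Work

**Local training.** Statistical preconditioning uses the similarity of randomly split data (Shamir et al., 2014; Hendrikx et al., 2020). Its guarantees rely on concentration of Hessians. Beyond quadratics, this requires more structure or costs a power of the dimension.

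Lee et al. (2017) obtained $\tilde O(1+\sqrt{\kappa/N})$ rounds with full participation, and a matching lower bound. Their method stores a second, independently sampled dataset and uses each of its samples once. Storage therefore limits the range of $\kappa$. Arjevani & Shamir (2015) pointed out this reliance on touching each sample only a few times.

**Random reshuffling.** Shuffled SGD and its local variants converge at sublinear rates (Safran & Shamir, 2020; Mishchenko et al., 2020; Yun et al., 2022). Variance reduction gives linear convergence, but the bounds of Huang et al. (2021) and Malinovsky et al. (2023b) are at least of order $\kappa$ epochs. The closest work is that of Shamir (2016), discussed above.

**Reusing randomness.** Randomly rounding an accurate answer makes it nearly independent of the randomness used to compute it (Saks & Zhou, 1999; Impagliazzo et al., 2022). Jin et al. (2025) use this principle, with random perturbations, to reuse independent samples across proximal subproblems. Our rounding step follows the same principle. With full participation and free access to local data, the round bound can also be obtained by combining their method with the sampling simulation of Lee et al.

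In general, this principle first requires an accurate answer. We obtain one when the subproblem's condition number is close to $n$ and samples cannot be drawn with replacement.

**Other ingredients.** Cross-fitting comes from statistics (Chernozhukov et al., 2018). Our local update is an accelerated SVRG step (Johnson & Zhang, 2013; Allen-Zhu, 2017; Zhou et al., 2018). The outer loop is the accelerated proximal point method, as used by Frostig et al. (2015) and Lin et al. (2015).

## 2 New methods

Fix integers $k\ge1$ and $q\ge2$, and put

$$\lambda_0=2^{38}k^3q^4L/\bar n .$$

We have not optimized constants. For a center $y$ and a parameter $\lambda\in[\lambda_0,L]$, define

$$\phi_p(x)=f_{\pi(p)}(x)+\frac\lambda2\|x-y\|^2,\qquad \phi=\frac1n\sum_p\phi_p,\qquad z(y)=\arg\min\phi .$$

The point $z(y)$ does not depend on $\pi$.

**Folds.** We fix $2k$ disjoint sets of slots $S_1,\dots,S_{2k}$, called folds, each of size $T$. During an epoch, each fold supplies disjoint sets $U_0,I_0,\dots,U_{K-1},I_{K-1}$, visited in this order. Each $U_j$ has $b$ slots and provides a minibatch gradient. Each $I_j$ has $H$ slots on one client and provides local steps. There are two layouts.

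- If $R\ge128kq$, put $K=\lfloor R/(8k)\rfloor$, $b=CN$ and $H=N$. A fold consists of $2K$ cohorts. In their visiting order, these alternately supply $U_j$ (all their slots) and $I_j$ (the slots of one client).
- If $R<128kq$, put $K=16q$ and $b=H=\lfloor N/(128kq)\rfloor$. A fold consists of $2KH$ slots of the first client, cut into blocks in their visiting order.

**LocalRun.** Algorithm 1 improves a point using one fold. Its inputs include estimates $g_p$ of the gradients $\nabla\phi_p(z(y))$, and their mean $\bar g$.

> **Algorithm 1: LocalRun$(S,w_0,g,\bar g)$**
>
> 1. Set $\tau=8q/K$, $\eta=2\tau/(\lambda H)$ and $v=w_0$.
> 2. For $j=0,\dots,K-1$:
>    - Compute $\hat g=\bar g+\frac1b\sum_{p\in U_j}(\nabla\phi_p(w_j)-g_p)$.
>    - For each $p\in I_j$ in turn, set $v\leftarrow v-\eta\big[\nabla\phi_p((1-\tau)w_j+\tau v)-\nabla\phi_p(w_j)+\hat g\big]$.
>    - Set $w_{j+1}=(1-\tau)w_j+\tau\bar v$, where $\bar v$ is the mean of the $H$ new values of $v$.
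> 3. Return $w_j$ for a uniformly random $j\in\{0,\dots,K-1\}$.

**CrossProx.** Simply repeating Algorithm 1 meets an obstacle. Samples used earlier still contribute to the full gradient, and the current point depends on them. Their contributions need not concentrate.

Algorithm 2 avoids this by keeping a point $x_A$ for each even-sized set $A$ of folds. This point depends only on the contents of the folds in $A$. Each estimate $g_p$ is evaluated at points that were computed without using the fold of $p$.

> **Algorithm 2: CrossProx$(y,\theta)$**
>
> 1. Set $x_\emptyset=y$.
> 2. For each level $l=1,\dots,k$, do the following in parallel for all $A\subseteq[2k]$ with $|A|=2l$.
>    -Ledger: let $r=\max A$ and $B=A\setminus\{r\}$. Define
>      $$g_p=\begin{cases}\nabla\phi_p(x_{B\setminus\{s\}}),&p\in S_s,\ s\in B,\\[2pt] \frac1{|B|}\sum_{s\in B}\nabla\phi_p(x_{B\setminus\{s\}}),&\text{otherwise.}\end{cases}$$
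>    - First epoch: compute $\bar g=\frac1n\sum_pg_p$.
>    - Second epoch: set $x_A=\mathrm{LocalRun}(S_r,x_{B\setminus\{\max B\}},g,\bar g)$, recomputing $g_p$ when needed.
> 3. Set $h=\theta\|\nabla f(y)\|/(2L\sqrt d)$ and draw $u$ uniformly from $[0,1)^d$.
> 4. Return $h\lfloor x_{[2k]}/h+u\rfloor$, with the floor taken coordinatewise. If $h=0$, return $y$.

At level 1 we have $\bar g=\nabla f(y)$, so step 3 needs no extra epoch.

**Outer loop.** For strongly convex problems, the server extrapolates after each proximal step.

> **Algorithm 3: Accelerated CrossProx**
>
> 1. Set $\lambda=\max\{\mu,\lambda_0\}$, $\alpha=\sqrt{\mu/(2\lambda)}$, $\theta=\alpha^2/8$ and $v_0=x_0$.
> 2. For $j=0,\dots,J-1$, set
>    $$y_j=\frac{x_j+\alpha v_j}{1+\alpha},\qquad x_{j+1}=\mathrm{CrossProx}(y_j,\theta),$$
>    $$v_{j+1}=(1-\alpha)v_j+\alpha y_j+\frac{x_{j+1}-y_j}{\alpha}.$$
> 3. Return $x_J$.
>
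> If $\lambda_0>L$, run accelerated gradient descent instead.

## 3 Assumptions

**Assumption 1.** Each $f_i$ is $L$-smooth, and $f_i+\frac\rho2\|\cdot\|^2$ is convex for a given $\rho\ge0$. Moreover, $f^\star=\inf f>-\infty$.

**Assumption 2.** Each $f_i$ is convex, so $\rho=0$. The average $f$ is $\mu$-strongly convex with minimizer $x^\star$. We write $\kappa=L/\mu$.

**Assumption 3 (one shuffle).** The permutation $\pi$ is drawn uniformly, once, after the losses are fixed. The visiting orders of the cohorts and of each client's slots are independent of $\pi$.

The visiting orders may be fixed or may change between epochs. We assume no bound on gradient variance and no continuity of Hessians.

## 4 Theoretical convergence rates

The first theorem shows that one shuffle supports a long adaptive sequence of proximal steps. Its proof is in Appendices B and C.

**Theorem 1.** *Let Assumptions 1 and 3 hold, let $\max\{2\rho,\lambda_0\}\le\lambda\le L$, and let $\theta>0$. Consider $J$ calls to Algorithm 2, with each center a fixed function of the earlier outputs. With probability at least*

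$$1-\frac{4LdJ}{\lambda\theta}\,q^{-k/2},$$

*every call returns a point $\hat z$ with $\|\hat z-z(y)\|\le\theta\|y-z(y)\|$. Each call takes $2k$ epochs and at most $4^k$ gradient evaluations per visit. Memory and messages hold $O(4^k)$ vectors.*

Our main result follows by acceleration; see Appendix D.

**Theorem 2.** *Let Assumptions 1–3 hold. Fix $\varepsilon,\delta\in(0,1)$ and an integer $q\ge2$. Put*

$$\ell=\ln\frac{4\kappa}\varepsilon,\qquad \Lambda=\ln\frac{256\,d\kappa^{3/2}\ell}\delta,\qquad k=\Big\lceil\frac{2\Lambda}{\ln q}\Big\rceil,\qquad J=\Big\lceil\frac{2\ell}\alpha\Big\rceil .$$

*With probability at least $1-\delta$, Algorithm 3 returns $\hat x$ with $\|\hat x-x^\star\|^2\le\varepsilon\|x_0-x^\star\|^2$. It uses*

$$O\Big(k\ell\big(1+k^{3/2}q^2\sqrt{\kappa/\bar n}\,\big)\Big)$$

*epochs and at most $4^k$ gradient evaluations per visit.*

Substituting two choices of $q$ gives the following.

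**Corollary 1.** *In Theorem 2, take $q=\lceil\Lambda\rceil$. The number of epochs is $O(\Lambda^5\ell\,(1+\sqrt{\kappa/\bar n}))$, and the number of rounds is*

$$O\Big(\Lambda^5\ell\Big(\frac MC+\sqrt{\frac\kappa N}+\frac1C\sqrt{\frac{M\kappa}N}\Big)\Big).$$

*Each visit uses $e^{O(\Lambda/\ln\Lambda)}=(d\kappa\ell/\delta)^{o(1)}$ gradient evaluations.*

**Corollary 2.** *In Theorem 2, suppose $C\le\sqrt M$ and take $q=\lceil e^{\sqrt\Lambda}\rceil$. The total number of gradient evaluations is at most $(n+\sqrt{n\kappa})\,\ell\,e^{O(\sqrt\Lambda)}$.*

Woodworth & Srebro (2016) proved a lower bound of order $n+\sqrt{n\kappa}$ for all randomized algorithms, in polynomial dimension. Corollary 2 attains it up to a subpolynomial factor while reading the data in one fixed order. Their lower bound for deterministic algorithms is of order $n\sqrt\kappa$.

Theorem 1 also applies to non-convex losses.

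**Theorem 3.** *Let Assumptions 1 and 3 hold. Fix $\varepsilon>0$, $\delta\in(0,1)$, an integer $q\ge2$, and a positive $\Delta\ge f(x_0)-f^\star$. Put*

$$k=\Big\lceil 2\log_q\frac{dn^2\lceil13L\Delta/\varepsilon^2\rceil}{\delta}\Big\rceil .$$

*With probability at least $1-\delta$, a point with $\|\nabla f(\hat x)\|\le\varepsilon$ can be found in*

$$O\Big(k\Big(1+\Big(\rho+\frac{k^3q^4L}{\bar n}\Big)\frac\Delta{\varepsilon^2}\Big)\Big)$$

*epochs, with at most $4^k$ gradient evaluations per visit.*

For smooth losses and arbitrary splits, Demidovich et al. (2025) obtain $O(L\Delta/\varepsilon^2)$ epochs. On a random split, Theorem 3 replaces $L$ by $\rho+L/\bar n$, up to logarithms.

With a new permutation in each epoch, cross-fitting and rounding are unnecessary; see Appendix E.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $M=1$, and let each epoch visit the losses in an independent uniformly random order. There is a method with $\mathbb E\|\hat x-x^\star\|^2\le\varepsilon\|x_0-x^\star\|^2$ after*

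$$O\big((1+\sqrt{\kappa/n})\ln(2\kappa)\ln(4\kappa/\varepsilon)\big)$$

*epochs. It stores $O(1)$ vectors and evaluates at most two gradients per visit.*

We turn to lower bounds. Following Carmon et al. (2020), a method is *zero-respecting* if every query, and its output, is supported on coordinates where some gradient already available to it is nonzero. Algorithm 3 with $x_0=0$ is zero-respecting, because its rounding preserves zeros.

**Theorem 5.** *Let $n\ge2$, $\kappa\ge2$ and $P\ge1$. Consider zero-respecting methods that start at $0$ and run for $P$ epochs, with any finite number of evaluations per visit and unrestricted messages.*

*(a) Put $\nu=\lceil\log_2(4n)\rceil$. There is a problem satisfying Assumptions 1 and 2, in dimension at most $4\nu RP$, such that under Assumption 3, with probability at least $1/2$,*

$$\|\hat x-x^\star\|^2\ge\tfrac12\exp\big(-8\nu P\sqrt{\bar n/\kappa}\,\big)\|x^\star\|^2>0.$$

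*(b) Let $M=1$, let the visiting order be the same in every epoch, and let $1\le m\le n/2$ be an integer. There is such a problem, in dimension at most $4^{m+1}P$, for which every $\pi$ gives*

$$\|\hat x-x^\star\|^2\ge\tfrac12\,4^{-m}\exp\big(-8P\sqrt{n/(m\kappa)}\,\big)\|x^\star\|^2>0.$$

The proof is in Appendix F. Part (a) matches the epoch bound of Corollary 1 up to logarithms, for every cohort size.

Part (b) requires $\Omega(\sqrt{m\kappa/n}\,\ln(1/\varepsilon))$ epochs when $\varepsilon\le64^{-m}$, in dimension exponential in $m$. Thus the dependence on $\log d$ cannot be removed. For $m=\lfloor n/2\rfloor$, the bound is $\Omega(\sqrt\kappa\ln(1/\varepsilon))$. Together with Theorem 4, this separates Shuffle Once from Random Reshuffling at very high dimension and accuracy.

## 5 Discussion

For smooth convex losses with a strongly convex average, one shuffle gives almost the full benefit of independent sampling, provided $\log d$ is moderate. Local steps then save a factor of about $\sqrt{\bar n}$ in epochs over accelerated gradient descent when $\kappa\ge\bar n$.

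The results are theoretical. The constants are large, and we report no experiments. We assume ordinary smoothness, which is the case $L_1=0$ of the condition studied by Demidovich et al. (2025). It remains open whether the factor $4^k$ in computation and message size can be made polylogarithmic. The exact dependence on $\log d$ is also open.

## A Implications of the assumptions

In Appendices A–C, the hypotheses of Theorem 1 hold, and we condition on all visiting orders. Until the proof of Theorem 1, the center $y$ is deterministic. Write

$$z=z(y),\qquad \sigma=\lambda/2,\qquad \beta=2L,\qquad Q=\beta/\sigma=4L/\lambda .$$

Each $\phi_p$ is $\sigma$-strongly convex and $\beta$-smooth. Therefore

$$D_p(x)=\phi_p(x)-\phi_p(z)-\langle\nabla\phi_p(z),x-z\rangle$$

is convex and $\beta$-smooth, and

$$\frac\sigma2\|x-z\|^2\le D_p(x),\qquad \|\nabla D_p(x)\|^2\le2\beta D_p(x).\tag{1}$$

A set of slots used as a subscript denotes an average; for example, $D_X=|X|^{-1}\sum_{p\in X}D_p$. We write $\|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}$.

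A random object *ignores* a set $X$ of slots if it is determined by the restriction of $\pi$ to the complement of $X$ and by the algorithm's own random choices. Given this information, the remaining losses are arranged uniformly in $X$. The function $D_X$ itself ignores $X$. If a point $x$ ignores $X$, then $\mathbb ED_p(x)$ is the same for all $p\in X$.

**Lemma 1.** *Let $Y\subseteq X$ be fixed nonempty sets of slots. Suppose $\xi_p=\xi(\pi(p))$ for $p\in X$, where the vector-valued map $\xi$ ignores $X$. Given the information outside $X$, the mean of $\xi_Y$ is $\xi_X$. Moreover, for $p\in X$,*

$$\mathbb E\|\xi_Y-\xi_X\|^2\le\mathbb E\|\xi_p\|^2/|Y|.$$

*Proof.* Conditionally, $\xi_Y$ is the mean of a uniform sample without replacement. Distinct centered terms have nonpositive expected inner product. Its variance is thus at most the population variance divided by $|Y|$. ∎

**Lemma 2.** *Both layouts are well defined and satisfy*

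$$K\ge16q,\qquad Kb\le T\le\frac n{4k},\qquad \min\{Kb,K^2H\}\ge2^{18}q^2Q.\tag{2}$$

*Proof.* The first two conditions follow from the definitions. In the first layout, $K\ge R/(16k)$. Hence $Kb\ge n/(16k)$ and $K^2H\ge NR^2/(256k^2)$.

In the second layout, $N\ge\bar n/(128kq)^2$. Since $\lambda_0\le L$, this gives $N\ge128kq$. Hence $H\ge1$ and $KH\ge N/(16k)$.

In both cases,

$$\min\{Kb,K^2H\}\ge\frac{\bar n}{2^{18}k^3q^2}=\frac{2^{20}q^2L}{\lambda_0}\ge2^{18}q^2Q.\qquad∎$$

## B Local steps without replacement

Write $a_p=g_p-\nabla\phi_p(z)$ for the error in the supplied gradient estimate.

**Lemma 3.** *Let $F$ be a set of slots containing the fold $S$, with $|F\setminus S|\ge n/2$. Suppose $g_p=g(\pi(p))$ for $p\in F$, and suppose that $w_0$, $\bar g$ and the map $g$ ignore $F$. Assume that, for $p\in F$,*

$$\mathbb ED_p(w_0)\le\mathcal E,\qquad \mathbb E\|a_p\|^2\le2\beta\mathcal E,\qquad \mathbb E\|a_F-\bar g\|^2\le\frac{2\beta\mathcal E}T.\tag{3}$$

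*Then the output $w$ of Algorithm 1 ignores $F\setminus S$, and $\mathbb ED_p(w)\le\mathcal E/q$ for $p\in F\setminus S$.*

*Proof.* The first claim holds because the algorithm reads only $S$. Put $\gamma=\tau\eta=\tau^2/(\sigma H)$. By (2),

$$\tau\le\frac12,\qquad \gamma\beta\le2^{-12},\qquad \chi:=\frac{K\tau^2Q}b\le2^{-12},\qquad T\ge32b.$$

Let $F_j=F\setminus\bigcup_{i<j}(U_i\cup I_i)$. Let $v_{j,t}$ be the value of $v$ after $t$ inner steps of iteration $j$. Define

$$V_j=\mathbb ED_{F_j}(w_j),\qquad W_{j,t}=\frac\sigma2\mathbb E\|v_{j,t}-z\|^2.$$

Put $W_0=W_{0,0}$ and $W_{j+1}=W_{j,H}$. Let $Z$ be the maximum of $\mathcal E$ and all the numbers $V_j$ and $W_{j,t}$. It is finite, since the run has finitely many possible outcomes.

*Step 1: one local step.* Fix $j$, and abbreviate $w=w_j$ and $v_t=v_{j,t}$. List $I_j$ as $p_0,\dots,p_{H-1}$, and put

$$X_t=F_j\setminus(U_j\cup\{p_0,\dots,p_{t-1}\}).$$

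The vectors $w,v_t,\hat g$ ignore $X_t$. Let $\mathbb E_t$ denote conditioning on the information outside $X_t$. Define

$$c=(1-\tau)w+\tau v_t,\qquad G=\nabla D_{p_t}(c)-\nabla D_{p_t}(w)+\hat g,\qquad \Gamma=\nabla D_{X_t}(c).$$

Then $v_{t+1}=v_t-\eta G$, and $c_t^+:=(1-\tau)w+\tau v_{t+1}=c-\gamma G$. Smoothness, $\gamma\beta\le1/2$ and $\sigma H=\tau/\eta$ give

$$D_{X_t}(c_t^+)+\frac{\sigma H}2\big(\|v_{t+1}-z\|^2-\|v_t-z\|^2\big)\le D_{X_t}(c)-\tau\langle G,v_t-z\rangle+\gamma\Big(\frac34\|G\|^2-\langle\Gamma,G\rangle\Big).$$

The last parenthesis equals $\|G-\Gamma\|^2-\|G/2-\Gamma\|^2$, so it is at most $\|G-\Gamma\|^2$.

Put $e_t=\hat g-\nabla D_{X_t}(w)$ and

$$\mathcal B=D_{X_t}(w)-D_{X_t}(c)-\langle\Gamma,w-c\rangle\ge0 .$$

Then $\mathbb E_tG=\Gamma+e_t$. Convexity and smoothness of each $D_p$ give $\mathbb E_t\|G-\Gamma\|^2\le2\beta\mathcal B+\|e_t\|^2$.

Since $\tau(v_t-z)=\tau(c-z)+(1-\tau)(c-w)$ and $D_{X_t}(z)=0$, convexity also gives

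$$\tau\langle\Gamma,v_t-z\rangle\ge D_{X_t}(c)-(1-\tau)D_{X_t}(w)+(1-\tau)\mathcal B.$$

The terms in $\mathcal B$ can be dropped because $2\gamma\beta\le1-\tau$. As $w$ ignores $F_j$, we have $\mathbb ED_{X_t}(w)=V_j$. Thus

$$\mathbb ED_{X_t}(c_t^+)+H(W_{j,t+1}-W_{j,t})\le(1-\tau)V_j+\mathrm{err}_t,\tag{4}$$

where $\mathrm{err}_t=\gamma\mathbb E\|e_t\|^2-\tau\mathbb E\langle e_t,v_t-z\rangle$.

*Step 2: the error term.* Put $X'=F_j\setminus I_j$. We have $\hat g=\nabla D_{U_j}(w)-a_{U_j}+\bar g$. Define

$$g^\circ=\nabla D_{X'}(w)-a_{X'}+\bar g,\qquad \zeta=\hat g-g^\circ,\qquad r_t=e_t-\zeta .$$

By Lemma 1, $\zeta$ has mean zero given the information outside $X'$. By (1) and (3), $\mathbb E\|\zeta\|^2\le8\beta Z/b$. Next,

$$r_t=(\nabla D_{X'}-\nabla D_{F_j})(w)+(\nabla D_{F_j}-\nabla D_{X_t})(w)+(a_F-a_{X'})+(\bar g-a_F).$$

Both $X'$ and $X_t$ have at least $n/2\ge T$ elements. Lemma 1 and (3) bound the $L^2$ norm of each term by $\sqrt{2\beta Z/T}$. Hence

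$$\mathbb E\|r_t\|^2\le\frac{32\beta Z}T,\qquad \mathbb E\|e_t\|^2\le\frac{18\beta Z}b .$$

Let $v_t^\circ$ be the inner iterates started at $v_{j,0}$ with $g^\circ$ in place of $\hat g$. They ignore $X'$, so $\mathbb E\langle\zeta,v_t^\circ-z\rangle=0$.

The map $v\mapsto v-\eta\nabla\phi_p((1-\tau)w+\tau v)$ is a gradient step on a convex $\tau\beta$-smooth function. It is nonexpansive because $\eta\tau\beta\le2$. Therefore

$$\|v_t-v_t^\circ\|\le\eta H\|\zeta\|=\tau\|\zeta\|/\sigma.$$

Combining these estimates with $\gamma\le\tau^2/\sigma$ and $T\ge Kb$, we obtain

$$\mathrm{err}_t\le\frac{18\tau^2QZ}b+\frac{8\tau^2QZ}b+8\tau Z\sqrt{\frac QT}\le\frac{(26\chi+8\sqrt\chi)Z}K\le\frac Z{6K}.$$

*Step 3: summation.* The functions $D_p$ are nonnegative, and $F_{j+1}\subseteq X_t\subseteq F_j$. So $|F_{j+1}|D_{F_{j+1}}\le|F_j|D_{X_t}$ pointwise. Also, $w_{j+1}$ is the mean of the points $c_t^+$. Averaging (4) and using convexity gives

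$$\frac{|F_{j+1}|}{|F_j|}V_{j+1}+W_{j+1}\le(1-\tau)V_j+W_j+\frac Z{6K}.$$

Multiply by $|F_j|/|F|$, which is nonincreasing in $j$ and lies in $[1/2,1]$, and sum. Since $W_0\le V_0\le\mathcal E$, for every $j\le K$ we get

$$\frac12(V_j+W_j)+\frac\tau2\sum_{i<j}V_i\le2\mathcal E+\frac Z6.\tag{5}$$

Partial sums of (4) give $W_{j,t}\le V_j+W_j+Z/(6K)$. Together with (5), this implies $Z\le4\mathcal E+Z/2$, so $Z\le8\mathcal E$. Applying (5) with $j=K$ now gives

$$\frac1K\sum_{j<K}V_j\le\frac{20\mathcal E}{3\tau K}\le\frac{\mathcal E}q.$$

The left side equals the expected value of $D_p$ at the output, for any $p\in F\setminus S$. ∎

## C Cross-fitting and rounding

Write $S_A=\bigcup_{s\in A}S_s$ and $\mathcal E_0=\phi(y)-\phi(z)$.

**Lemma 4.** *If $|A|=2l$, then $x_A$ ignores the complement of $S_A$, and $\mathbb ED_p(x_A)\le q^{-l}\mathcal E_0$ for $p\notin S_A$.*

*Proof.* For $l=0$, the claim follows from $\nabla\phi(z)=0$. Suppose it holds at level $l-1$, and put $\mathcal E=q^{-(l-1)}\mathcal E_0$. Take $r$ and $B$ as in Algorithm 2, and let $F$ be the complement of $S_B$. We verify the hypotheses of Lemma 3 for $S=S_r$.

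By (2), $|F\setminus S_r|\ge n/2$. For each $s\in B$, the point $x_{B\setminus\{s\}}$ ignores $F\cup S_s$. Thus the starting point and the rule defining $g_p$ on $F$ ignore $F$. The sum of $g_p$ over $F$ does not depend on the arrangement within $F$, so $\bar g$ ignores $F$ too.

The first condition in (3) is the induction hypothesis. Put $\xi_p^s=\nabla D_p(x_{B\setminus\{s\}})$. By (1),

$$\mathbb E\|\xi_p^s\|^2\le2\beta\mathcal E\qquad(p\in F\cup S_s).$$

For $p\in F$, the error $a_p$ is the mean of $\xi_p^s$ over $s\in B$. This gives the second condition.

For $p\in S_s$, we have $a_p=\xi_p^s$. Since $\sum_p\nabla\phi_p(z)=0$, we also have $\bar g=\frac1n\sum_pa_p$. Consequently,

$$a_F-\bar g=\frac Tn\sum_{s\in B}\big(\xi_F^s-\xi_{S_s}^s\big).$$

Apply Lemma 1 with $X=F\cup S_s$, once for $Y=F$ and once for $Y=S_s$. Each difference has $L^2$ norm at most $2\sqrt{2\beta\mathcal E/T}$. As $|B|T/n\le1/2$, the third condition follows. Lemma 3 completes the induction. ∎

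**Proof of Theorem 1.** First fix a center $y$. If $\nabla f(y)=0$, the returned point is $y=z$. Otherwise, write $\mathcal R(x)=h\lfloor x/h+u\rfloor$. Since $\|\nabla f(y)\|=\|\nabla\phi(y)\|\le\beta\|y-z\|$,

$$\|\mathcal R(z)-z\|\le h\sqrt d\le\theta\|y-z\|.\tag{6}$$

Strong convexity gives $\mathcal E_0\le\|\nabla f(y)\|^2/(2\sigma)$. Lemma 4 and (1) then give

$$\|x_{[2k]}-z\|_{L^2}\le q^{-k/2}\|\nabla f(y)\|/\sigma .$$

The random shift separates two real numbers at distance $t$ with probability at most $t/h$. Therefore

$$\Pr\big[\mathcal R(x_{[2k]})\ne\mathcal R(z)\big]\le\frac{\mathbb E\|x_{[2k]}-z\|_1}h\le\frac{dQ}\theta\,q^{-k/2}.\tag{7}$$

Now define an ideal execution with the same shifts, in which each call returns $\mathcal R(z(y))$, or $y$ if $h=0$. Each ideal center depends only on the shifts of earlier calls. It is independent of $\pi$ and of the random choices in its own call. Thus (7) applies at each ideal center.

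By a union bound, Algorithm 2 gives the ideal answer at all $J$ ideal centers, except with probability $JdQq^{-k/2}/\theta$. On this event, induction shows that the real and ideal executions coincide. The accuracy claim follows from (6).

Each level takes two epochs. At level $l$, a visit needs at most $\binom{2k}{2l-2}+\binom{2k}{2l}$ gradients for the averages, or $2\binom{2k}{2l}$ gradients for local steps. Both numbers are at most $4^k$. Each run keeps a constant number of vectors. ∎

## D Convergence of the outer methods

**Proof of Theorem 2.** If $\lambda_0>L$, accelerated gradient descent uses $O(\sqrt\kappa\,\ell)$ epochs (Nesterov, 2004), which is within the stated bound. Assume $\lambda_0\le L$, so that $\mu\le\lambda\le L$.

Let $f_\lambda(y)=\min_x\{f(x)+\frac\lambda2\|x-y\|^2\}$ be the Moreau envelope. It is $\lambda$-smooth and $\mu'$-strongly convex with $\mu'=\mu/2$. Its minimizer is $x^\star$, its minimum is $f^\star$, and $\nabla f_\lambda(y)=\lambda(y-z(y))$. Define

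$$\Phi(x,v)=f_\lambda(x)-f^\star+\frac{\mu'}2\|v-x^\star\|^2.$$

First consider a step with an exact proximal point. Put $G=\nabla f_\lambda(y)$ and $w=(1-\alpha)v+\alpha y$. Since $\alpha^2=\mu'/\lambda$, the step is $x^+=y-G/\lambda$ and $v^+=w-\alpha G/\mu'$. Smoothness gives

$$\Phi(x^+,v^+)\le f_\lambda(y)-f^\star-\alpha\langle G,w-x^\star\rangle+\frac{\mu'}2\|w-x^\star\|^2.$$

We have $\alpha(w-x^\star)=\alpha(y-x^\star)+(1-\alpha)(y-x)$. Apply strong convexity between $y$ and $x^\star$, convexity between $y$ and $x$, and convexity of the squared norm. This yields $\Phi(x^+,v^+)\le(1-\alpha)\Phi(x,v)$.

An error $e_j$ in the proximal point shifts $x^+$ by $e_j$ and $v^+$ by $e_j/\alpha$. The function $\sqrt{f_\lambda-f^\star}$ is $\sqrt{\lambda/2}$-Lipschitz. Hence $\Phi_j=\Phi(x_j,v_j)$ satisfies

$$\sqrt{\Phi_{j+1}}\le(1-\alpha/2)\sqrt{\Phi_j}+\sqrt\lambda\,\|e_j\|.\tag{8}$$

Also, $\|y_j-z(y_j)\|\le\|y_j-x^\star\|\le\sqrt{2\Phi_j/\mu'}$. If $\|e_j\|\le\theta\|y_j-z(y_j)\|$, then (8) gives $\sqrt{\Phi_{j+1}}\le(1-\alpha/4)\sqrt{\Phi_j}$. Since $\Phi_0\le\lambda\|x_0-x^\star\|^2$,

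$$\|x_J-x^\star\|^2\le4\kappa e^{-\alpha J/2}\|x_0-x^\star\|^2\le\varepsilon\|x_0-x^\star\|^2.\tag{9}$$

Finally, $4L/(\lambda\theta)=64\kappa$ and $J\le4\ell\sqrt\kappa$. The failure probability in Theorem 1 is therefore at most $\delta$. The number of epochs is $2kJ$, which gives the stated bound. ∎

**Proof of Theorem 3.** Put $\lambda=\max\{2\rho,\lambda_0\}$. If $\lambda>L$, gradient descent satisfies the bound. Otherwise, take $\theta=\lambda/(4L)$ and iterate $x_{j+1}=\mathrm{CrossProx}(x_j,\theta)$ for $J=\lceil13\lambda\Delta/\varepsilon^2\rceil$ steps.

Since $Q=1/\theta\le n$, all steps are accurate with probability at least $1-\delta$. On this event, put $s_j=\|x_j-z(x_j)\|$. Strong convexity and smoothness of the proximal objective give

$$f(x_{j+1})\le f(x_j)-\frac\lambda4s_j^2+L\theta^2s_j^2\le f(x_j)-\frac\lambda8s_j^2.$$

Moreover, $\|\nabla f(x_{j+1})\|\le\lambda s_j+L\theta s_j=\frac54\lambda s_j$. Summing gives

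$$\min_j\|\nabla f(x_{j+1})\|^2\le13\lambda\Delta/J\le\varepsilon^2.$$

Each call computes the gradient at its center, so one more epoch identifies the best iterate. ∎

## E Random reshuffling

**Proof of Theorem 4.** Put $\lambda=\max\{\mu,7000L/n\}$. If $\lambda>L$, use accelerated gradient descent. Otherwise, use the outer loop of Algorithm 3 and compute each proximal point by SVRG, as follows.

Keep the notation $z,\sigma,\beta,Q,D_p$. Put $T=\lfloor n/2\rfloor\ge544Q$ and $\gamma=1/(32\beta)$. Given $w_0$, compute $\nabla\phi(w_0)$ in one epoch. Number the losses $0,\dots,n-1$ in the random order of the next epoch, and set

$$w_{t+1}=w_t-\gamma G_t(w_t)\quad(t<T),\qquad G_p(w)=\nabla\phi_p(w)-\nabla\phi_p(w_0)+\nabla\phi(w_0).$$

Return a uniformly random point $w$ among $w_0,\dots,w_{T-1}$. Define

$$\Psi(x)=\sigma\|x-z\|^2+\frac1{\beta n}\sum_p\|\nabla D_p(x)\|^2,\qquad \mathcal E=\Psi(w_0).$$

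We show that $\mathbb E\Psi(w)\le\mathcal E/2$, conditionally on the earlier epochs.

Write $G_p=\nabla D_p-\xi_p$, where $\xi_p=\nabla D_p(w_0)-\nabla\phi(w_0)$. These vectors sum to zero, and $\mathbb E\|\xi_p\|^2\le\beta\mathcal E$. Let $\bar\xi_t$ be the conditional mean of $\xi_t$ given the first $t$ visits. Lemma 1 gives $\mathbb E\|\bar\xi_t\|^2\le\beta\mathcal E/T$.

Put $s_t=\mathbb E\langle\nabla D_t(w_t),w_t-z\rangle$. Then $\sigma\mathbb E\|w_t-z\|^2\le s_t$ and $\mathbb E\|\nabla D_t(w_t)\|^2\le\beta s_t$. Expand the update and use

$$2\langle\bar\xi_t,w_t-z\rangle\le\frac\sigma2\|w_t-z\|^2+\frac2\sigma\|\bar\xi_t\|^2.$$

This gives

$$\mathbb E\|w_{t+1}-z\|^2\le\mathbb E\|w_t-z\|^2-\gamma s_t+2\gamma^2\beta\mathcal E+2\gamma Q\mathcal E/T.$$

Summing, we obtain $\frac1T\sum_ts_t\le(34Q/T+1/16)\mathcal E\le\mathcal E/8$.

For $p\ge t$, exchangeability gives $\mathbb E\|\nabla D_p(w_t)\|^2\le\beta s_t$. For $p<t$, we use a swapping argument as in Nagaraj et al. (2019). Let $w'$ be the run with positions $p$ and $n-1$ exchanged. The steps after step $p$ are the same nonexpansive maps in both runs, so

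$$\mathbb E\|w_t-w_t'\|^2\le\gamma^2\mathbb E\|G_p(w_p)-G_{n-1}(w_p)\|^2\le8\gamma^2\beta(s_p+\mathcal E).$$

The swap preserves the law of the order. Hence

$$\mathbb E\|\nabla D_p(w_t)\|^2=\mathbb E\|\nabla D_{n-1}(w_t')\|^2\le2\beta s_t+16\gamma^2\beta^3(s_p+\mathcal E).$$

It follows that $\mathbb E\Psi(w_t)\le3s_t+\mathcal E/64$. Averaging over $t$ proves the contraction.

Start at $y$, where $\Psi(y)\le(\sigma+\beta)\|y-z\|^2$. After $O(\ln(2\kappa))$ repetitions, $\|\hat z-z\|_{L^2}\le\theta\|y-z\|$. Taking $L^2$ norms in (8) proves (9) in expectation. Multiplying the number of repetitions by $2J$ gives the epoch bound. ∎

## F Lower bounds

**Proof of Theorem 5.** We distribute Nesterov's quadratic chain among the losses, as in Arjevani & Shamir (2015) and Lee et al. (2017). Fix integers $t,m\ge1$. Put $a=Lm/(4n)$, and let $\omega\in(0,1)$ solve $a(1-\omega)^2=\mu\omega$. Then

$$\ln(1/\omega)\le\omega^{-1/2}-\omega^{1/2}=2\sqrt{n/(m\kappa)}.$$

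On $\mathbb R^{2t}$, define the *links*

$$\psi_1=(x_1-1)^2,\qquad \psi_j=(x_j-x_{j-1})^2\quad(2\le j\le2t),\qquad \psi_{2t+1}=(1-\omega)x_{2t}^2.$$

Assign each link to $m$ losses, with no loss owning two consecutive links. Set

$$f_i(x)=\frac\mu2\|x\|^2+\frac L8\sum_{j\text{ owned by }i}\psi_j(x).$$

Each $f_i$ is $\mu$-strongly convex. It is $L$-smooth because $\kappa\ge2$ and its links involve disjoint coordinates. The average is $\frac\mu2\|x\|^2+\frac a2\sum_j\psi_j$, whose minimizer is $x_j^\star=\omega^j$. Every $x$ supported on the first $t$ coordinates therefore satisfies

$$\frac{\|x-x^\star\|^2}{\|x^\star\|^2}\ge\frac{\omega^{2t}}{1+\omega^{2t}}\ge\frac12\exp\big(-4t\sqrt{n/(m\kappa)}\,\big).\tag{10}$$

A zero-respecting method can first reveal coordinate $j$ only by querying an owner of link $j$. For $j>1$, it must already know coordinate $j-1$.

*(a)* Suppose first that $\bar n=n$. Give the odd links to one loss and the even links to another. Each epoch reveals at most two coordinates. Apply (10) with $m=1$ and $t=2P$.

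Otherwise, $\bar n=NR^2$ and $M\ge2$. Choose $2N$ disjoint groups of $m=\lfloor M/2\rfloor$ losses, and assign the links to these groups cyclically. To reveal $\nu$ coordinates in one round, a client must hold a loss from each of $\nu$ cyclically consecutive groups.

This is impossible if $\nu>2N$. Otherwise, for a fixed client and starting group, it has probability at most $(m/M)^\nu\le2^{-\nu}$. A union bound over the $2n$ choices gives probability at most $1/2$. Outside this event, at most $t=\nu RP$ coordinates are revealed. Since $n/m\le3N$, inequality (10) proves the claim.

*(b)* Fix $2m$ losses. For each $m$-element subset $A$ of them, take a separate copy of the chain with $t=2P$. Give its odd links to $A$ and its even links to the other $m$ losses. Take the direct sum of these copies, of which there are at most $4^m$.

For any $\pi$, let $A$ consist of the first $m$ of the chosen losses in the fixed visiting order. In the corresponding copy, each epoch reveals at most two coordinates. This copy carries at least a $4^{-m}$ fraction of $\|x^\star\|^2$. Applying (10) to it completes the proof. ∎
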